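\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hf}{\widehat f}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\err}{\operatorname{err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Vocabulary Thresholds for Learning Equality]{How Many Symbols Does It Take to Learn Equality?\\ Sharp Vocabulary Thresholds for Wide Networks}
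\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A multilayer perceptron trained on one-hot symbols cannot decide whether two unseen symbols are equal. With random $d$-dimensional codes it often can. We determine how large the training vocabulary must be for this in the kernel regime. Previous theory gave a sufficient size of order $d^2$ and no lower bound. We prove that the maximum-margin classifier has a sharp threshold at $\alpha_\star d$ symbols, where $\alpha_\star$ is an explicit function of the kernel. For a two-layer ReLU network, $\alpha_\star\approx1.816$. Accuracy on unseen symbols tends to $1/2$ below the threshold and to $1$ above it. This follows from a limit theorem for arbitrary equality-pattern tasks, in which a finite quadratic program gives the part of the training margin that is lost on unseen symbols. Every task on strings of length $k$ is learned from $O(d^{k-1})$ symbols. The parity of the number of distinct symbols has a sharp threshold of exactly this order, and we compute its constant.
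\end{abstract}

\maketitle

\section{Introduction}

Whether neural networks can learn a rule such as ``the two inputs are the same'' and apply it to new objects is an old question \cite{Marcus98,Marcus99}. For multilayer perceptrons (MLPs), the answer depends on how objects are encoded. With one-hot or orthogonal codes, symmetry arguments rule out transfer to unseen symbols \cite{BLT22,Boix24}. With random dense codes, experiments show transfer after training on enough symbols \cite{Geiger23}. It is then natural to ask how many symbols are enough.

Tong and Pehlevan \cite{TP25} studied this question for the same--different task, with $L$ training symbols coded by random vectors in $\R^d$. For a wide ReLU network in the lazy, or kernel, regime, they obtained an error bound of the form $\exp(-\Omega(L/d^2))$ and argued from simulations that $L$ scales as $d^2$. The bound is derived from an explicitly constructed kernel classifier. It leaves open what the trained classifier does, and whether $d^2$ symbols are necessary.

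We answer both questions for the classifier trained to convergence. The mechanism is a competition between two ways of fitting the data. The function $(x_1,x_2)\mapsto\ip{x_1}{x_2}$ detects equality for all symbols, and its squared norm is of order $d$. Memorizing the $L$ equal training pairs has squared norm of order $L$, however many unequal pairs are shown. The maximum-margin classifier uses both, in inverse proportion to their costs. An unseen equal pair receives only the first contribution, and it is classified correctly when that contribution is the larger of the two.

\subsection{Our contributions}

Let $\kappa$ be the inner-product kernel of the network.

\medskip\noindent
\textbf{Informal theorem.}
\emph{Train on the same--different task with $L\approx\alpha d$ symbols. As $d\to\infty$, an unseen unequal pair receives score $-1$, and an unseen equal pair receives score}
\begin{equation}\label{eq:informal}
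 \frac{\alpha-\alpha_\star}{\alpha+\alpha_\star},
 \qquad\text{\emph{where}}\qquad
 \alpha_\star=\frac{4\{\kappa(1)-2\kappa(1/2)+\kappa(0)\}}{\kappa''(0)} .
\end{equation}

\medskip
The required vocabulary is therefore linear in $d$. The same threshold holds for class-balanced logistic or square loss with a ridge penalty of order $1/L$. It also holds for the maximum-margin classifier with Gaussian codes.

Our main result, Theorem~\ref{thm:main}, covers every task whose label depends only on which of $k$ positions carry equal symbols. Let $D$ be the least degree of a polynomial in the pairwise equality indicators whose sign is the label. When $L\approx\alpha d^D$, the scores on unseen strings are distributed like the training scores, shifted by an amount computed from a finite quadratic program. It follows that every task is learned from $O(d^D)$ symbols, and $D\le k-1$. We solve the program for the parity of the number of distinct symbols and obtain a sharp threshold at $\alpha_kd^{k-1}$ for every $k$. For instance, a two-layer ReLU network learns ``all three symbols are equal or all three differ'' at about $13.36\,d^2$ symbols.

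\subsection{Related work}

\textbf{Equality and unseen symbols.}
The impossibility results of Marcus \cite{Marcus98}, Brugiapaglia, Liu and Tupper \cite{BLT22}, and Boix-Adser\`a et al.\ \cite{Boix24} rely on input directions or symmetries that the training data leave undetermined. The failure proved here persists after the training codes span $\R^d$. Boix-Adser\`a et al.\ also introduced the template tasks that we use, and proved positive results for transformer kernels. Guan and Bradic \cite{GB26} analyze logistic classification with such kernels by comparison with a template-level problem whose dual weights are constant on each template. We use that device. Their kernels are invariant under renaming, so the limiting classifier treats seen and unseen symbols alike. An MLP kernel lacks this invariance, and our limiting problem has an additional term that acts only on seen symbols.

\textbf{Kernels in high dimension.}
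Inner-product kernel regression on independent isotropic inputs learns polynomials one degree at a time, with the remaining part of the kernel acting as a ridge \cite{GMMM21}. Here the inputs share symbols, the classes lie on diagonals of a product of spheres, and the limited resource is the vocabulary. Comparing the norm of a rule with the norm of memorization is a known way to explain errors on minority groups \cite{Sagawa20}. Lippl and Stachenfeld \cite{LS25} show that memorization shrinks the test predictions of kernel models on compositional tasks. The sufficiency of $L\gg d^D$ follows from a standard margin argument \cite{BM02,CLV08}. What is new is the exact limit at $L\asymp d^D$, which gives both sides of the thresholds.

\section{Problem setup and template-level analysis}\label{sec:setup}

Fix $k\ge2$. A \emph{template} is a partition $\pi$ of $[k]$, and $|\pi|$ is its number of blocks. A string has template $\pi$ if two positions carry the same symbol exactly when they lie in the same block. A \emph{task} is a set $\Pi$ of templates with labels $y_\pi\in\{-1,+1\}$, not all equal.

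The vocabulary consists of independent uniform codes $s_1,\dots,s_L$ on the unit sphere of $\R^d$. We identify a string with its tuple of codes $x=(x_1,\dots,x_k)$. For each $\pi\in\Pi$, the training set contains $n$ independent uniform draws from the vocabulary strings with template $\pi$. We allow $n=\infty$, meaning that all such strings are used. We write $\hE_\pi$ for the average over these training strings.

A \emph{fresh} string with template $\pi$ receives a new independent uniform code for each block. We write $\E_\pi$ and $\Pp_\pi$ for expectation and probability over it, with the training data held fixed, and set $\err_\pi(f)=\Pp_\pi(y_\pi f\le0)$.

The kernel is
\[
 K(x,x')=\kappa\Bigl(\frac1k\sum_{j=1}^k\ip{x_j}{x'_j}\Bigr),
 \qquad
 \kappa(t)=\sum_{q\ge0}\kappa_qt^q,\quad \kappa_q\ge0,\quad\kappa(1)<\infty .
\]
This is the form of the neural tangent kernel of an MLP applied to the normalized concatenation of the codes \cite{JGH18}. For a two-layer ReLU network without biases \cite{BM19},
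\begin{equation}\label{eq:relu}
 \kappa(t)=t+\frac{2t\arcsin t+\sqrt{1-t^2}}{\pi},
\end{equation}
and all even coefficients are positive. With $\|\cdot\|$ the norm of the reproducing kernel Hilbert space (RKHS), the estimator is
\[
 \hf=\arg\min\{\|f\|:\ y_\pi f(x)\ge1\text{ for every $\pi$ and every training string $x$ with template }\pi\}.
\]
We set $\hf=0$ if the constraints are infeasible. On separable data, gradient descent on the logistic loss in the linearized network converges in direction to $\hf$ \cite{Soudry18}.

Let $z_{jl}(\pi)$ indicate that positions $j$ and $l$ lie in the same block, with $z_{jj}=1$. For a multigraph $F$ on $[k]$, put $z_F=\prod_{jl\in F}z_{jl}$. Deleting a loop, a repeated edge or an edge of a cycle does not change $z_F$. Hence a polynomial of degree $r$ in the $z_{jl}$ is a linear combination of the $z_F$ over forests with at most $r$ edges. For nonempty $A\subseteq[k]$, let $z_A(\pi)$ indicate that $A$ lies inside a block. This is a monomial of degree $|A|-1$.

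The \emph{degree} $D$ of the task is the least degree of a polynomial $p$ in the $z_{jl}$ with $y_\pi p(\pi)>0$ on $\Pi$. The functions $\pi\mapsto\mathbf 1\{\sigma\text{ refines }\pi\}$ form a basis of all functions on partitions, by triangularity. Each is a monomial of degree $k-|\sigma|$, so $1\le D\le k-1$. Let $\cP_{<D}$ be the polynomials of degree less than $D$, and let $\cF_D$ be the forests on $[k]$ with exactly $D$ edges.

\begin{assumption}[Standing assumptions]\label{ass}
The task and the kernel are fixed, and $\kappa_0,\kappa_2,\dots,\kappa_{2D}>0$. Limits are taken as $d\to\infty$, with $L\to\infty$, $\log L=o(d)$ and $n/L\to\infty$.
\end{assumption}

Constants may depend on the task and the kernel. Convergence of random quantities is in probability over the training data. The first statement identifies $d^D$ as the squared norm needed to represent the rule.

\begin{proposition}\label{prop:norm}
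\textup{(a)} For every $\pi\in\Pi$, $\err_\pi(\hf)=O_\Pp(\sqrt{d^D/L})$.

\textup{(b)} Every $f$ in the RKHS satisfies $\min_{\pi\in\Pi}y_\pi\E_\pi f\le C\|f\|d^{-D/2}$.
\end{proposition}

Neither part decides what happens when $L\asymp d^D$. To describe that scale, define
\begin{equation}\label{eq:constants}
 \gamma=\frac{\kappa^{(2D)}(0)}{k^{2D}},
 \qquad
 c_A=\sum_{j=0}^{|A|}(-1)^{|A|-j}\binom{|A|}{j}\kappa(j/k).
\end{equation}
We show in \eqref{eq:cA} that $c_A\ge0$. For $\alpha\ge0$, the \emph{template program} is
\begin{equation}\label{eq:program}
\begin{gathered}
 \text{minimize }\ \frac12\sum_{F\in\cF_D}u_F^2+\frac12\sum_{|A|>D}v_A^2
 \quad\text{subject to }\ y_\pi t(\pi)\ge1\ \ (\pi\in\Pi),\\
 \text{where }\ t=p+\sqrt{\alpha\gamma}\sum_{F\in\cF_D}u_Fz_F+\sum_{|A|>D}\sqrt{c_A}\,v_Az_A,
 \qquad p\in\cP_{<D}.
\end{gathered}
\end{equation}
It is feasible whenever $\alpha>0$. When it is feasible, it has a solution, and the optimal $(u,v)$ is unique. We call
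\[
 m(\pi)=\sum_{|A|>D}\sqrt{c_A}\,v_Az_A(\pi)
\]
the \emph{memorized score}. Fix a solution and Lagrange multipliers $\lambda_\pi\ge0$, and write
\begin{equation}\label{eq:beta}
 \beta(\varphi)=\sum_{\pi\in\Pi}\lambda_\pi y_\pi\varphi(\pi).
\end{equation}
The optimality conditions, which are necessary and sufficient, are
\begin{equation}\label{eq:kkt}
\begin{gathered}
 \beta=0\text{ on }\cP_{<D},\qquad
 m=\sum_{|A|>D}c_A\beta(z_A)z_A,\qquad
 t=p+\alpha\gamma\sum_{F\in\cF_D}\beta(z_F)z_F+m,\\
 y_\pi t(\pi)\ge1\text{ on }\Pi,\text{ with equality if }\lambda_\pi>0 .
\end{gathered}
\end{equation}
The sum $\Lambda=\sum_\pi\lambda_\pi$ is positive, since otherwise $t=p$ would contradict the definition of $D$.

\section{Vocabulary thresholds for unseen symbols}\label{sec:main}

The main theorem says that replacing training symbols by fresh ones removes exactly the memorized score.

\begin{theorem}[Scores on fresh strings]\label{thm:main}
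Suppose that $L/d^D\to\alpha\in[0,\infty)$. If $\alpha=0$, suppose also that $L/d^{D-1}\to\infty$ and that \eqref{eq:program} is feasible. Then, for every $\pi\in\Pi$ and every Lipschitz function $\psi:\R\to\R$,
\begin{equation}\label{eq:shift}
 \E_\pi\psi\bigl(\hf+m(\pi)\bigr)-\hE_\pi\psi(\hf)\longrightarrow0 .
\end{equation}
If $\lambda_\pi>0$, then moreover
\begin{equation}\label{eq:limit}
 \E_\pi\bigl|\hf-\{y_\pi-m(\pi)\}\bigr|\longrightarrow0 .
\end{equation}
Consequently $\err_\pi(\hf)\to0$ if $y_\pi m(\pi)<1$, and $\err_\pi(\hf)\to1$ if $y_\pi m(\pi)>1$ and $\lambda_\pi>0$.
\end{theorem}

The memorized score tends to zero as $\alpha$ grows, so the error vanishes already at a finite multiple of $d^D$.

\begin{corollary}[Every task is learned]\label{cor:all}
There is $\alpha_0<\infty$ such that $\max_\pi\err_\pi(\hf)\to0$ whenever $\liminf L/d^D>\alpha_0$.
\end{corollary}

The \emph{distinct-symbol parity task} uses all partitions of $[k]$, with $y_\pi=(-1)^{|\pi|-1}$. For $k=2$ it is the same--different task. For $k=3$ it asks whether the symbols are all equal or all different. Let $\top$ be the one-block template, and put
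\[
 M_k=\sum_\pi(|\pi|-1)!,\qquad
 r_k=\frac{k^k\,c_{[k]}}{\kappa^{(2k-2)}(0)},\qquad
 \alpha_k=(M_k-1)\,r_k .
\]

\begin{theorem}[Sharp threshold]\label{thm:parity}
The distinct-symbol parity task has degree $k-1$. Suppose that $L/d^{k-2}\to\infty$. Then $\err_\pi(\hf)\to0$ for every $\pi\ne\top$, and
\[
 \err_\top(\hf)\longrightarrow
 \begin{cases}
  1&\text{if }\limsup L/d^{k-1}<\alpha_k,\\
  0&\text{if }\liminf L/d^{k-1}>\alpha_k.
 \end{cases}
\]
If $L/d^{k-1}\to\alpha<\infty$, then in the sense of \eqref{eq:limit} the fresh score tends to $y_\pi$ for $\pi\ne\top$, and to $(\alpha-\alpha_k)/(\alpha+r_k)$ for $\pi=\top$.
\end{theorem}

Since $M_2=2$, the case $k=2$ is \eqref{eq:informal}, with $\alpha_2=r_2=\alpha_\star$. The theorem includes $n=\infty$, so additional examples over the same vocabulary do not remove the failure. It also shows that the worst-case exponent $k-1$ from Corollary~\ref{cor:all} cannot be lowered.

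\begin{remark}[The constants]
For the ReLU kernel \eqref{eq:relu}, $\kappa''(0)=3/\pi$ and $\kappa^{(4)}(0)=5/\pi$. With $M_3=6$, this gives
\[
 \alpha_2=\frac43\Bigl(\frac{2\pi}3+1-\sqrt3\Bigr)\approx1.816,
 \qquad \alpha_3\approx13.36 .
\]
In general $\alpha_2=(2/\kappa_2)\sum_{q\ge2}(1-2^{1-q})\kappa_q\ge1$, with equality exactly for quadratic kernels. Under Assumption~\ref{ass}, no choice of depth or activation brings the same--different threshold below $L=d$.
\end{remark}

\begin{remark}[Ranking precedes classification]
In the same--different task with $0<\alpha<\alpha_\star$, the limiting score of equal pairs lies in $(-1,0)$. The network then has chance accuracy on balanced fresh data, although it ranks a fresh equal pair above a fresh unequal pair with probability tending to one.
\end{remark}

\begin{remark}[$ABA$ versus $ABB$]
The task of Marcus et al.\ \cite{Marcus99} has $D=1$. Put $c=c_{\{1,3\}}$. Conditions \eqref{eq:kkt} hold with $p=0$ and both multipliers equal to $1/(\alpha\gamma+c)$. The fresh scores tend to $y_\pi\alpha\gamma/(\alpha\gamma+c)$, so the task is learned for every $\alpha>0$. Thus two tasks of the same degree can require different vocabularies.
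\end{remark}

\section{Other losses and Gaussian codes}\label{sec:extensions}

Let $\ell:\R\to[0,\infty)$ be differentiable and strictly convex, with $\ell'(0)<0$. Examples are the logistic loss and $\ell(z)=(1-z)^2$. For fixed $\rho>0$, let
\[
 \widetilde f=\arg\min_f\Bigl\{\sum_{\pi\in\Pi}\frac{\lambda_\pi}{\Lambda}\,\hE_\pi\ell(y_\pi f)+\frac{\rho}{2L}\|f\|^2\Bigr\}.
\]
For the same--different task both weights equal $1/2$, so this is the usual class-balanced objective.

\begin{theorem}[Regularized losses]\label{thm:loss}
Under the hypotheses of Theorem~\ref{thm:main}, let $\tau>0$ solve $-\ell'(\tau)=\rho\Lambda\tau$. For every $\pi$ with $\lambda_\pi>0$,
\[
 \E_\pi\bigl|\widetilde f-\tau\{y_\pi-m(\pi)\}\bigr|\longrightarrow0 .
\]
\end{theorem}

The loss and the penalty rescale the limiting scores and leave their signs unchanged.

Symbols are also commonly coded by independent $N(0,I_d/d)$ vectors, as in \cite{TP25}. For pairs of such codes, the tangent kernel of a bias-free ReLU network is the homogeneous extension
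\begin{equation}\label{eq:homog}
 K^{\mathrm G}(x,x')=\frac{|x|\,|x'|}{2}\,\kappa\Bigl(\frac{\ip{x}{x'}}{|x|\,|x'|}\Bigr),
 \qquad x,x'\in\R^{2d}.
\end{equation}

\begin{proposition}[Gaussian codes]\label{prop:gauss}
For $k=2$, Theorem~\ref{thm:parity} also holds with $N(0,I_d/d)$ codes and the kernel \eqref{eq:homog}.
\end{proposition}

\section{Discussion}

For a wide MLP in the kernel regime, the vocabulary needed to learn equality is linear in the code dimension. At the critical scale, part of the training margin comes from features tied to individual training symbols. The template program computes that part, and the threshold occurs where it accounts for the whole margin.

The analysis has limits. It concerns fixed $k$, templates without literal tokens, and $n\gg L$. It describes converged predictors, so it does not model simulations run for a fixed number of steps, and it gives no rate of convergence near the threshold. It also does not cover feature learning, where far fewer symbols appear to suffice \cite{TP25}.

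For a general task, $d^D$ need not be the smallest scale at which learning succeeds. If no template has a block of size greater than $D$, then $m=0$ and every $\alpha>0$ suffices. This is the case for relational match-to-sample, which separates $AABB$ and $ABCD$ from $AABC$ and $ABCC$ and has $D=2$. Locating its threshold below $d^2$ remains open.

\appendix

\section{Notation and feature map}\label{app:notation}

For a multi-index $\nu\in\{0,1,2,\dots\}^k$, write $|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$ and $x^{\otimes\nu}=x_1^{\otimes\nu_1}\otimes\dots\otimes x_k^{\otimes\nu_k}$. By the multinomial theorem, $K(x,x')=\ip{\Phi(x)}{\Phi(x')}$, where
\[
 \Phi(x)=\bigl(\sqrt{a_\nu}\,x^{\otimes\nu}\bigr)_\nu\in H=\bigoplus_\nu(\R^d)^{\otimes|\nu|},
 \qquad
 a_\nu=\frac{\kappa_{|\nu|}\,|\nu|!}{k^{|\nu|}\,\nu!}.
\]
For $w\in H$ we write $w(x)=\ip{w}{\Phi(x)}$. The RKHS norm of a function is the least norm of a vector representing it, so we pose all optimization problems in $H$. Since $\sum_{\supp\nu\subseteq B}a_\nu=\kappa(|B|/k)$, inclusion--exclusion gives
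\begin{equation}\label{eq:cA}
 c_A=\sum_{\supp\nu=A}a_\nu .
\end{equation}

\subsection*{Moments of the sphere}
Let $s,s'$ be independent uniform unit vectors. We use the standard bounds
\begin{equation}\label{eq:sphere}
 \Pp(|\ip{s}{s'}|>\varepsilon)\le2e^{-d\varepsilon^2/2},
 \qquad
 \E|\ip{s}{s'}|^q\le C_qd^{-q/2},
\end{equation}
which also hold with $s'$ fixed. For $j\ge1$ we have $\|\E s^{\otimes j}\|^2=\E\ip{s}{s'}^j\le1/d$.

For a pairing $P$ of $2r$ tensor slots, let $I_P$ be the tensor whose entry is $1$ when the indices agree within every pair, and $0$ otherwise. Then $\|I_P\|^2=d^r$. Odd moments of $s$ vanish, and
\begin{equation}\label{eq:wick}
 \E s^{\otimes2r}=\frac{\sum_PI_P}{d(d+2)\cdots(d+2r-2)} .
\end{equation}
This is Wick's formula for a standard Gaussian vector, divided by the $2r$th moment of its length. In component $\nu$ of $H$, each slot belongs to a position in $[k]$, so a pairing $P$ induces a multigraph on $[k]$. We write $z_P$ for its monomial.

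\subsection*{Rule features}
Let $F$ be a forest with $r\le D$ edges and degree sequence $\nu$. Exactly $\nu!$ pairings induce $F$, and $a_\nu>0$ by Assumption~\ref{ass}. Define the following vector in component $\nu$:
\[
 g_F=\frac1{\nu!\sqrt{a_\nu}}\sum_{P\text{ inducing }F}I_P .
\]
It satisfies
\begin{equation}\label{eq:gF}
 g_F(x)=\prod_{jl\in F}\ip{x_j}{x_l},\qquad \|g_F\|\le Cd^{r/2}.
\end{equation}
For a polynomial $p$ of degree at most $D$, fix an expansion $p=\sum_Fp_Fz_F$ over forests with at most $\deg p$ edges, and put $g_p=\sum_Fp_Fg_F$.

\subsection*{Memory features}
Let $\Phi_A(s)$ be the projection of $\Phi(s,\dots,s)$ onto the components with $\supp\nu=A$, and put
\begin{equation}\label{eq:hA}
 h_A=\sum_{i=1}^L\bigl\{\Phi_A(s_i)-\E\Phi_A(s)\bigr\}.
\end{equation}
The summands are independent and centered, so $\E\|h_A\|^2\le\kappa(1)L$.

\section{Auxiliary results}\label{app:aux}

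Rule features take nearly the same values on vocabulary strings and on fresh strings. Memory features nearly vanish on fresh strings.

\begin{lemma}[Values of the features]\label{lem:values}
Fix a template $\pi$, and let $\max_x$ range over all vocabulary strings with template $\pi$.

\textup{(a)} For each forest $F$ with at most $D$ edges, $\max_x|g_F(x)-z_F(\pi)|\to0$ and $\E_\pi|g_F-z_F(\pi)|\to0$.

\textup{(b)} If $L=O(d^D)$ and $|A|>D$, then $\max_x|h_A(x)-c_Az_A(\pi)|\to0$ and $\E_\pi|h_A|\to0$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\max_{i\ne i'}|\ip{s_i}{s_{i'}}|$. By \eqref{eq:sphere} and $\log L=o(d)$, we have $\varepsilon\to0$.

If $z_F(\pi)=1$, every factor in \eqref{eq:gF} equals $1$. Otherwise some factor is an inner product of two different codes. Its absolute value is at most $\varepsilon$ on vocabulary strings and has mean $O(d^{-1/2})$ on fresh strings. This proves (a).

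For (b), put
\[
 K_A(x,s)=\ip{\Phi(x)}{\Phi_A(s)}=\sum_{\supp\nu=A}a_\nu\prod_{j\in A}\ip{x_j}{s}^{\nu_j}.
\]
By \eqref{eq:cA}, $|K_A(x,s)|\le c_A\prod_{j\in A}|\ip{x_j}{s}|$. For fixed $x$ and uniform $s$, H\"older's inequality and \eqref{eq:sphere} give $\|K_A(x,s)\|_{L^q}\le C_qd^{-|A|/2}$.

Fix the symbol indices of a vocabulary string $x$ and condition on its codes. The symbols that do not occur in $x$ contribute independent centered terms to $h_A(x)$. By the Marcinkiewicz--Zygmund inequality, for $q\ge2$ their sum has $L^q$ norm at most
\begin{equation}\label{eq:cross}
 C_q\sqrt L\,d^{-|A|/2}=O(d^{-1/2}).
\end{equation}
It therefore exceeds $d^{-1/4}$ in absolute value with probability $O(d^{-q/4})$. There are $O(d^{kD})$ strings, so a union bound with $q=4kD+2$ controls all of them.

At most $k$ symbols occur in $x$. For such a symbol $i$, $K_A(x,s_i)=c_A$ if every position of $A$ carries $i$, and $|K_A(x,s_i)|\le c_A\varepsilon$ otherwise. The corresponding centering terms are $O(d^{-|A|/2})$. This proves the first claim. A fresh string contains no vocabulary symbol, so \eqref{eq:cross} and Markov's inequality give the second.
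\end{proof}

The next two lemmas expand a signed combination of class means. Its expectation produces the rule features, and its fluctuation over the vocabulary produces the memory features.

\begin{lemma}[Population means]\label{lem:pop}
Let $\lambda$ be any fixed weights for which the functional \eqref{eq:beta} vanishes on $\cP_{<D}$. Then, in the norm of $H$,
\[
 \Gamma:=\sum_\pi\lambda_\pi y_\pi\E_\pi\Phi
 =\frac{\gamma}{d^D}\sum_{F\in\cF_D}\beta(z_F)\,g_F+O\bigl(d^{-(D+1)/2}\bigr).
\]
\end{lemma}

\begin{proof}
Components with $|\nu|$ odd vanish. Let $|\nu|=2r$, and let $\nu_B=\sum_{j\in B}\nu_j$.

Suppose first that $r>D$. Independence of the blocks gives
\[
 \|\E_\pi x^{\otimes\nu}\|^2=\prod_{B\in\pi}\E\ip{s}{s'}^{\nu_B}.
\]
Take absolute values inside the expectations and lower the exponents until they sum to $2D+2$. This can only increase the product, so \eqref{eq:sphere} bounds it by $Cd^{-(D+1)}$, uniformly in $\nu$. Since $\sum_\nu a_\nu=\kappa(1)$, all these components together have norm $O(d^{-(D+1)/2})$.

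Only finitely many components have $r\le D$. For a pairing $P$, number its pairs $1,\dots,r$ and let $j_e$ be a position touched by pair $e$. Applying \eqref{eq:wick} in each block gives
\[
 \E_\pi x^{\otimes\nu}=d^{-r}\sum_Pz_P(\pi)\,w_P(\pi)\,I_P,
 \qquad
 w_P=\prod_{e=1}^r\Bigl(1+\frac2d\sum_{e'<e}z_{j_ej_{e'}}\Bigr)^{-1}.
\]
Indeed, $z_P(\pi)=1$ exactly when no pair crosses two blocks, and then the successive pairs in a block contribute the denominators $d,d+2,\dots$. Component $\nu$ of $\Gamma$ is therefore
\[
 \sqrt{a_\nu}\,d^{-r}\sum_P\beta(z_Pw_P)\,I_P .
\]

In the expansion of $w_P$ in powers of $1/d$, the coefficient of $d^{-q}$ is a polynomial of degree at most $q$ in the $z_{jl}$. If $r<D$, then $\beta$ annihilates the terms of $z_Pw_P$ with $q<D-r$. Hence $\beta(z_Pw_P)=O(d^{-(D-r)})$, and the component has norm $O(d^{r/2-D})=O(d^{-(D+1)/2})$.

If $r=D$, then $\beta(z_Pw_P)=\beta(z_P)+O(1/d)$, and the remainder contributes norm $O(d^{-D/2-1})$. Unless $P$ induces a forest, $z_P\in\cP_{<D}$ and $\beta(z_P)=0$. The pairings inducing a given $F\in\cF_D$ contribute $d^{-D}\beta(z_F)\,\nu!\,a_\nu\,g_F$. Finally, $\nu!\,a_\nu=\kappa_{2D}(2D)!/k^{2D}=\gamma$.
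\end{proof}

\begin{lemma}[Vocabulary fluctuations]\label{lem:vocab}
For every $\pi\in\Pi$, in the norm of $H$,
\[
 \hE_\pi\Phi-\E_\pi\Phi=\frac1L\sum_{A\ne\varnothing}z_A(\pi)\,h_A+o_\Pp(L^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\overline\E_\pi$ be the average over all vocabulary strings with template $\pi$. Then
\[
 \E\|\hE_\pi\Phi-\overline\E_\pi\Phi\|^2\le\kappa(1)/n=o(1/L).
\]
The vector $\overline\E_\pi\Phi$ is a $U$-statistic of order $|\pi|\le k$ in $s_1,\dots,s_L$, and its kernel has norm at most $\sqrt{\kappa(1)}$. For $B\in\pi$, let $\Psi_B(s)$ be the conditional mean of $\Phi$ on a fresh string, given that block $B$ carries the code $s$. Hoeffding's decomposition \cite{Hoeffding48}, applied to each coordinate of $H$, gives
\[
 \overline\E_\pi\Phi-\E_\pi\Phi
 =\frac1L\sum_{i=1}^L\sum_{B\in\pi}\{\Psi_B(s_i)-\E\Psi_B(s)\}+W,
 \qquad \E\|W\|^2\le C/L^2 .
\]
Write $\Psi_B(s)=\sum_{A\subseteq B}\Phi_A(s)+R_B(s)$, where $R_B$ collects the components with $\supp\nu\not\subseteq B$. Each of these contains a factor $\E s'^{\otimes j}$ with $j\ge1$, so $\|R_B(s)\|^2\le\kappa(1)/d$. The centered average of the $R_B(s_i)$ is therefore $O_\Pp((Ld)^{-1/2})$. The vector $\Phi_\varnothing$ is constant and disappears on centering. The remaining terms are those in the statement.
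\end{proof}

The last lemma is the usual Rademacher bound, combined with the standard reduction of a $U$-statistic to independent blocks \cite{BM02,CLV08}.

\begin{lemma}[Uniform convergence]\label{lem:unif}
For every $1$-Lipschitz $\psi$, every $R>0$ and every $\pi\in\Pi$,
\[
 \E\sup_{\|w\|\le R}\bigl|\hE_\pi\psi(w)-\E_\pi\psi(w)\bigr|
 \le4R\sqrt{\kappa(1)}\,\bigl(\lfloor L/k\rfloor^{-1/2}+n^{-1/2}\bigr).
\]
In particular, $\hE_\pi\psi(e)-\E_\pi\psi(e)\to0$ for any data-dependent $e\in H$ with $\|e\|=o_\Pp(\sqrt L)$.
\end{lemma}

\begin{proof}
We may assume $\psi(0)=0$. For an average over $N$ i.i.d.\ strings, symmetrization and contraction bound the expected supremum of the deviation by $4R\sqrt{\kappa(1)/N}$. Conditionally on the codes, this bounds the difference between $\hE_\pi$ and $\overline\E_\pi$, with $N=n$.

Next fix $N=\lfloor L/k\rfloor$ strings with template $\pi$ and pairwise disjoint symbol indices. Their codes are i.i.d.\ with the fresh law. Averaging their empirical mean over all permutations of the vocabulary gives $\overline\E_\pi$. Jensen's inequality then bounds the difference between $\overline\E_\pi$ and $\E_\pi$.

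For the last claim, choose a deterministic $R=o(\sqrt L)$ with $\Pp(\|e\|\le R)\to1$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Choose $p$ of degree $D$ with $y_\pi p(\pi)\ge2$ on $\Pi$. By Lemma~\ref{lem:values}(a), $g_p$ satisfies all training constraints with probability tending to one. On that event $\|\hf\|\le Cd^{D/2}$, and $\hf$ has zero training hinge loss. Lemma~\ref{lem:unif} with $\psi(z)=(1-y_\pi z)_+$ gives (a).

No element of $\cP_{<D}$ has the signs $y_\pi$. By Gordan's theorem of the alternative, some probability vector $\lambda$ makes \eqref{eq:beta} vanish on $\cP_{<D}$. Then $\min_\pi y_\pi\E_\pi f\le\ip f\Gamma$. Lemma~\ref{lem:pop} and \eqref{eq:gF} give $\|\Gamma\|\le Cd^{-D/2}$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p,\lambda,\beta,t$ from \eqref{eq:kkt}, and define
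\[
 f_0=g_p+\frac{L\gamma}{d^D}\sum_{F\in\cF_D}\beta(z_F)\,g_F+\sum_{|A|>D}\beta(z_A)\,h_A,
 \qquad
 \widehat\Gamma=\sum_\pi\lambda_\pi y_\pi\hE_\pi\Phi .
\]

\emph{Step 1: properties of $f_0$.}
Since $L/d^{D-1}\to\infty$, we have $\|g_p\|=O(d^{(D-1)/2})=o(\sqrt L)$. Together with \eqref{eq:gF}, \eqref{eq:hA} and $L=O(d^D)$, this gives $\|f_0\|=O_\Pp(\sqrt L)$.

For $1\le|A|\le D$ we have $z_A\in\cP_{<D}$, so $\beta(z_A)=0$. Also $Ld^{-(D+1)/2}=o(\sqrt L)$. Lemmas~\ref{lem:pop} and~\ref{lem:vocab} therefore give
\begin{equation}\label{eq:align}
 \|f_0-L\widehat\Gamma\|=o_\Pp(\sqrt L).
\end{equation}
Lemma~\ref{lem:values} and \eqref{eq:kkt} give, for every $\pi\in\Pi$,
\begin{equation}\label{eq:f0}
 \max_x|f_0(x)-t(\pi)|\to0,
 \qquad
 \E_\pi|f_0+m(\pi)-t(\pi)|\to0,
\end{equation}
where the maximum is over vocabulary strings with template $\pi$.

\emph{Step 2: $\hf$ is close to $f_0$.}
By \eqref{eq:align}, \eqref{eq:f0} and the equality case in \eqref{eq:kkt},
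\[
 \frac{\|f_0\|^2}{L}=\ip{f_0}{\widehat\Gamma}+o_\Pp(1)
 =\sum_\pi\lambda_\pi y_\pi t(\pi)+o_\Pp(1)=\Lambda+o_\Pp(1).
\]
By \eqref{eq:f0}, a multiple $(1+o_\Pp(1))f_0$ satisfies every training constraint. Thus the constraints are feasible with probability tending to one, and $\|\hf\|^2/L\le\Lambda+o_\Pp(1)$. On this event $y_\pi\hf\ge1$ on the training strings, so \eqref{eq:align} yields
\[
 \frac{\ip{\hf}{f_0}}{L}=\ip{\hf}{\widehat\Gamma}+o_\Pp(1)
 =\Lambda+\sum_\pi\lambda_\pi\hE_\pi|\hf-y_\pi|+o_\Pp(1).
\]
Expanding $\|\hf-f_0\|^2$ now gives
\begin{equation}\label{eq:gap}
 \frac{\|\hf-f_0\|^2}{L}+2\sum_\pi\lambda_\pi\hE_\pi|\hf-y_\pi|=o_\Pp(1).
\end{equation}

\emph{Step 3: transfer to fresh strings.}
Put $e=\hf-f_0$. By \eqref{eq:gap}, $\|e\|=o_\Pp(\sqrt L)$. Apply \eqref{eq:f0}, then Lemma~\ref{lem:unif} to $z\mapsto\psi(t(\pi)+z)$, and then \eqref{eq:f0} again:
\begin{align*}
 \E_\pi\psi\bigl(\hf+m(\pi)\bigr)
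 &=\E_\pi\psi\bigl(t(\pi)+e\bigr)+o_\Pp(1)\\
 &=\hE_\pi\psi\bigl(t(\pi)+e\bigr)+o_\Pp(1)
 =\hE_\pi\psi(\hf)+o_\Pp(1).
\end{align*}
This is \eqref{eq:shift}. If $\lambda_\pi>0$, the choice $\psi(z)=|z-y_\pi|$ and \eqref{eq:gap} give \eqref{eq:limit}. In turn, \eqref{eq:limit} gives $\err_\pi(\hf)\to1$ when $y_\pi m(\pi)>1$.

Finally, take $\psi(z)=(1-y_\pi z)_+$, which vanishes on the training scores. If $y_\pi m(\pi)<1$, then
\[
 \err_\pi(\hf)\le\frac{\E_\pi\psi(\hf+m(\pi))}{1-y_\pi m(\pi)}\longrightarrow0 .
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
A fixed separating polynomial of degree $D$ gives a feasible point of \eqref{eq:program} with $v=0$ and $\|u\|^2\le C/\alpha$. The optimal $v$ therefore satisfies $\|v\|^2\le C/\alpha$, and $\max_\pi|m(\pi)|<1$ for all $\alpha$ above some $\alpha_0$. Every subsequence has a further subsequence along which $L/d^D$ converges in $(\alpha_0,\infty]$. Apply Theorem~\ref{thm:main} if the limit is finite, and Proposition~\ref{prop:norm}(a) otherwise.
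\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Let $\beta_0(\varphi)=\sum_\pi(|\pi|-1)!\,y_\pi\varphi(\pi)$. The coefficient $(-1)^{|\pi|-1}(|\pi|-1)!$ is the M\"obius function $\mu(\pi,\top)$ of the partition lattice \cite[Section~3.10]{Stanley}. Hence
\[
 \beta_0\bigl(\mathbf 1\{\sigma\text{ refines }\cdot\,\}\bigr)=\mathbf 1\{\sigma=\top\}.
\]
The basis functions with $\sigma\ne\top$ span the polynomials of degree less than $k-1$, so these polynomials are exactly the kernel of $\beta_0$. A function with the signs $y_\pi$ has $\beta_0>0$. Therefore $D=k-1$.

By Cayley's formula, $\cF_D$ consists of $k^{k-2}$ trees. Each has $z_F=z_{[k]}$, the indicator of $\top$. The only set with $|A|>D$ is $[k]$. Put $c=c_{[k]}$ and $\gamma'=k^{k-2}\gamma=\kappa^{(2k-2)}(0)/k^k$, so that $r_k=c/\gamma'$. Since $\kappa_{2k-2}>0$ and $2k-2\ge k$, \eqref{eq:cA} gives $c>0$. Set
\[
 \theta=\frac{M_k}{\alpha\gamma'+c},\qquad
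 \lambda_\pi=\theta\,(|\pi|-1)!,\qquad
 p=y-M_kz_{[k]} .
\]
Then $\beta=\theta\beta_0$. Since $\beta_0(y)=M_k$, we have $\beta_0(p)=0$, and so $p\in\cP_{<D}$. The formulas in \eqref{eq:kkt} give
\[
 t=p+\theta(\alpha\gamma'+c)z_{[k]}=y,
 \qquad
 m=\theta c\,z_{[k]}=\frac{M_kr_k}{\alpha+r_k}\,z_{[k]} .
\]
Thus \eqref{eq:kkt} holds for every $\alpha\ge0$, and all multipliers are positive. Theorem~\ref{thm:main} gives the limiting scores, because $1-m(\top)=(\alpha-\alpha_k)/(\alpha+r_k)$. The error statements follow by passing to subsequences along which $L/d^{k-1}$ converges in $[0,\infty]$, with Proposition~\ref{prop:norm}(a) covering an infinite limit.
\end{proof}

\section{Proofs of the extensions}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
The function $-\ell'$ is continuous, decreasing and positive at zero, so $\tau$ exists and is unique. Let
\[
 b(z)=\ell(z)-\ell(\tau)-\ell'(\tau)(z-\tau)\ge0 .
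\]
Since $\ell'(\tau)/\Lambda=-\rho\tau$, the objective equals, up to a term not depending on $f$,
\[
 \sum_\pi\frac{\lambda_\pi}{\Lambda}\,\hE_\pi b(y_\pi f)+\frac{\rho}{2L}\|f-\tau L\widehat\Gamma\|^2 .
\]
At $f=\tau f_0$ this is $o_\Pp(1)$, by \eqref{eq:align}, \eqref{eq:f0} and \eqref{eq:kkt}. All terms are nonnegative, so each is $o_\Pp(1)$ at $\widetilde f$. In particular, $e=\widetilde f-\tau f_0$ has norm $o_\Pp(\sqrt L)$.

By strict convexity, for each $\eta>0$ there is $C_\eta$ with $|z-\tau|\le\eta+C_\eta b(z)$ for all $z$. Hence $\hE_\pi|e|\to0$ whenever $\lambda_\pi>0$. Lemma~\ref{lem:unif} gives $\E_\pi|e|\to0$, and \eqref{eq:f0} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Here $k=2$ and $D=1$. Write a string as $(R_1x_1,R_2x_2)$, where the unit directions $x_j$ are independent of the radii. Put
\[
 \bar R^2=\frac{R_1^2+R_2^2}2,\qquad
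 \omega_\nu=R_1^{\nu_1}R_2^{\nu_2}\bar R^{1-|\nu|}.
\]
Then $\Phi^{\mathrm G}=(\omega_\nu\sqrt{a_\nu}\,x^{\otimes\nu})_\nu$ is a feature map for \eqref{eq:homog} in the same space $H$, and
\begin{equation}\label{eq:omega}
 \sum_\nu a_\nu\omega_\nu^2=\bar R^2\kappa(1),
 \qquad
 \sum_\nu a_\nu\omega_\nu=\bar R\,\kappa\Bigl(\frac{R_1+R_2}{2\bar R}\Bigr)\le\bar R\,\kappa(1).
\end{equation}
Keep the vectors $g_F$ and $h_A$, built from the directions. The proofs in Appendix~\ref{app:proofs} use the feature map only through the four lemmas of Appendix~\ref{app:aux}, so it suffices to check those lemmas for $\Phi^{\mathrm G}$.

\emph{Lemma~\ref{lem:values}.} Since $\log L=o(d)$, the vocabulary radii tend to $1$ uniformly. The value of $g_F$ is multiplied by a single $\omega_\nu$, which tends to $1$ uniformly on vocabulary strings and in $L^1$ on fresh strings. For $h_A$, where $A=\{1,2\}$, \eqref{eq:omega} gives the same bound on $K_A$ with $\bar R\kappa(1)$ in place of $c_A$. On an equal pair with direction $s_i$, we have $K_A(x,s_i)=\bar Rc_A$. The earlier argument therefore applies conditionally on the radii.

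\emph{Lemma~\ref{lem:pop}.} Component $\nu$ of $\E_\pi\Phi$ is multiplied by $\E_\pi\omega_\nu$. For $\nu=0$ this factor is $\E_\pi\bar R=1-\frac12\E_\pi(\bar R-1)^2=1+O(1/d)$. For $|\nu|=2$ it is $1+O(d^{-1/2})$, and these components have norm $O(d^{-1/2})$. By \eqref{eq:omega}, $\sum_\nu a_\nu(\E_\pi\omega_\nu)^2\le\kappa(1)$, so the components with $|\nu|\ge4$ still have total norm $O(1/d)$. Thus $\Gamma$ changes by $O(1/d)$.

\emph{Lemma~\ref{lem:vocab}.} By \eqref{eq:omega}, continuity of $\kappa$ at $1$ and uniform integrability of $\bar R^2$, we have $\E_\pi\|\Phi^{\mathrm G}-\Phi\|^2\to0$. The mean squared norm of $(\hE_\pi-\E_\pi)(\Phi^{\mathrm G}-\Phi)$ is at most $C(L^{-1}+n^{-1})$ times this quantity, so it is $o(1/L)$.

\emph{Lemma~\ref{lem:unif}.} Its proof needs only $\E_\pi\|\Phi^{\mathrm G}\|^2=\kappa(1)$, with Jensen's inequality in the conditional step.
\end{proof}

\end{document}
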